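# Finding a Path Subject to $K$ Additive QoS Constraints in $\tilde O(m/\epsilon^{K-1})$ Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Quality-of-Service (QoS) routing asks for a path that meets several end-to-end requirements at once. We consider a directed or undirected graph with $n$ vertices, $m$ edges and $K$ nonnegative additive weights per edge, where $K\ge2$ is a constant. Xue *et al.* showed that the largest ratio of a path weight to its bound can be minimized within a factor $1+\epsilon$ in $O(m(n/\epsilon)^{K-1})$ time. Ashvinkumar recently obtained a time near-linear in $m$, with a factor $\epsilon^{-(4K+1)}$. We prove three results. (1) Both optimization problems of Xue *et al.* have a deterministic $(1+\epsilon)$-approximation algorithm with running time $O(m\epsilon^{-(K-1)}\log^{O(K)}(n/\epsilon))$. (2) For integer weights at most $C$, implicitly stored approximate Pareto sets that are exact in one weight can be computed for all destinations in $O(m\epsilon^{-(K-1)}\log^{O(K)}(nC/\epsilon))$ time. (3) Under the Strong Exponential Time Hypothesis, the bound in (1) cannot be improved by a polynomial factor, for any $K$.

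**Keywords:** QoS routing, multiple additive constraints, approximation schemes, conditional lower bounds.

## I. Introduction

A connection with QoS guarantees needs a route whose delay, cost and other accumulated quantities all stay within given bounds. The network is represented by a graph with $n$ vertices and $m$ edges. Each edge carries $K$ nonnegative weights, which add up along a path. Deciding whether some path meets all $K$ bounds is the *multi-constrained path* (MCP) problem. It is NP-hard for every $K\ge2$ [12], so one looks for a fully polynomial time approximation scheme (FPTAS).

The case $K=2$ has received the most attention. Schemes were given by Warburton [13] and Hassin [7]. Lorenz and Raz [8] and Goel *et al.* [6] reached running times of about $mn/\epsilon$. If both constraints may be relaxed, faster randomized algorithms exist. Bernstein [4] obtained almost linear time for undirected graphs and fixed $\epsilon$. Ashvinkumar, Bernstein and Karczmarz [3] were the first to go below $mn$ for directed graphs.

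For general $K$, Xue, Sen, Zhang, Tang and Thulasiraman [14] introduced two optimization problems, SMCP and FMCP, and approximated both in $O(m(n/\epsilon)^{K-1})$ time. Xue, Zhang, Tang and Thulasiraman [15] enforced one constraint exactly at nearly the same cost. Tsaggouris and Zaroliagis [11] computed approximate Pareto sets. The closest work to ours is that of Ashvinkumar [2], who replaced rounding by Poisson clocks and evaluated the resulting recurrence with Dijkstra's algorithm. His algorithm is deterministic and near-linear in $m$. Its stated dependence on the precision is $\epsilon^{-(4K+1)}$, of which one factor $1/\epsilon$ comes from guessing the objective value. Each of his clocks needs $\Theta(\epsilon^{-2})$ ticks.

This paper determines the complexity of SMCP for every constant $K\ge 2$, up to subpolynomial factors and assuming the Strong Exponential Time Hypothesis (SETH). Our contributions are as follows.

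1. We give a deterministic FPTAS for SMCP and FMCP with running time $O(m\epsilon^{-(K-1)}\log^{O(K)}(n/\epsilon))$, for nonnegative real weights (Theorem 5.2). The factor $n^{K-1}$ of [14] becomes polylogarithmic, and the exponent of $1/\epsilon$ stays $K-1$.
2. For integer weights at most $C$, we compute approximate Pareto sets that are exact in one weight, with $\log(nC/\epsilon)$ in place of $\log(n/\epsilon)$ (Corollary 5.3).
3. We show that SETH excludes time $O((m/\epsilon^{K-1})^{1-\mu})$ for every $\mu>0$ (Theorem 6.1). This is a short extension of a result of Abboud *et al.* [1] for $K=2$.

Table I compares the bounds.

**TABLE I.** Approximation schemes for the MCP problem. Here $\tilde O$ hides logarithmic factors, and $C$ is the largest integer weight or the aspect ratio.

| paper | $K$ | weights kept exact | time complexity |
|---|---|---|---|
| Lorenz and Raz [8] | $2$ | one | $O(mn(\log\log n+1/\epsilon))$ |
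| Ashvinkumar *et al.* [3], randomized | $2$ | none | $\tilde O(n^2\log C/\epsilon^3)$ |
| Xue *et al.* [14] | $\ge2$ | none | $O(m(n/\epsilon)^{K-1})$ |
| Xue *et al.* [15] | $\ge2$ | one | $O(mn\log\log\log n+m(n/\epsilon)^{K-1})$ |
| Tsaggouris and Zaroliagis [11] | $\ge2$ | one | $O(mn(n\log(nC)/\epsilon)^{K-1})$ |
| Ashvinkumar [2] | $\ge2$ | none | $\tilde O(m\log(nC)/\epsilon^{4K+1})$ |
| This paper, real weights | $\ge2$ | none | $O(m\epsilon^{-(K-1)}\log^{O(K)}(n/\epsilon))$ |
| This paper, integer weights | $\ge2$ | one | $O(m\epsilon^{-(K-1)}\log^{O(K)}(nC/\epsilon))$ |

The difficulty is that errors accumulate along a path. Rounding to a grid of step $\delta$ loses $\delta$ per hop. Unbiased rounding still loses $\delta$ times the square root of the number of rounding steps. Our main idea is to interpolate on a coarse grid and later *undo* the interpolation. After two consecutive parts of the graph have been processed, each grid value depends on only a few concatenated walks. We evaluate these walks afresh, with their exact weights, on the data we had before the first part, and keep the best one. This may worsen a single grid value, but it almost preserves suitable local averages. Each level of a divide-and-conquer recursion widens these averages only slightly, so a grid of step $\epsilon/\mathrm{polylog}$ suffices.

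Section II fixes the notation. Section III develops this idea for acyclic structures. Section IV handles cycles, using a local version of the clocks of [2]. Section V gives the FPTAS, Section VI the lower bound, and Section VII our conclusions.

## II. Definition of Problems and Notations

Let $G$ be a graph with $n\ge2$ vertices, $m\ge n-1$ edges and weights $\omega_1,\dots,\omega_K\ge0$. An undirected edge is treated as two opposite arcs. The weight $\omega_k(p)$ of a path is the sum over its edges. Paths are simple, while walks may repeat vertices. The following problems are from [14]. In both we assume that $t$ is reachable from $s$.

*Definition 2.1* ($\mathsf{SMCP}(G,s,t,K,W)$): INSTANCE: the graph $G$, vertices $s,t$ and a number $W>0$. PROBLEM: find an $s$–$t$ path $p$ that minimizes $\max_k\omega_k(p)/W$. The minimum is denoted by $\zeta^{opt}$.

*Definition 2.2* ($\mathsf{FMCP}(G,s,t,K,W)$): INSTANCE: as above. PROBLEM: find an $s$–$t$ path $p$ that minimizes $\max\{1,\max_k\omega_k(p)/W\}$.

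Different bounds for different weights reduce to a common bound by scaling. A $(1+\epsilon)$-approximation to SMCP is also one to FMCP.

We write $d=K-1$, and constant factors may depend on $K$. Inequalities between vectors are coordinatewise. The box $[a,b]^d$ consists of integer points. The all-ones vector is $\mathbf1$, and $\mathbf e_k$ is the $k$th unit vector. Logarithms are binary.

As in [14], an arithmetic operation on input weights takes unit time. Such operations are needed only for one shortest path computation and for scaling and rounding. Everything else runs on a word RAM. Random variables serve only to define averages, and all algorithms are deterministic.

## III. Selecting Walks on a Coarse Grid

Fix integers $N,r\ge2$ and put
$$L=rN,\qquad \Lambda=N\mathbb Z^d,\qquad \eta=(2rN^2)^d\,2^{-r/2}.$$
We call $\Lambda$ the *grid*. From now on $\tilde O$ hides factors $r^{O(K)}$. In Section V we choose $r$ so that $\log N$, the parameter $S$ below, and the logarithms of all node counts and window sizes are at most $r$. The time bounds of Sections III and IV assume this and count arithmetic operations.

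### A. Two Averaging Operators

Let $X\in[0,L]^d$ be a random vector with independent coordinates, each the sum of $r$ independent uniform elements of $\{0,\dots,N-1\}$. Note that $X$ is uniform modulo $\Lambda$. For a function $f$ on $\mathbb Z^d$ define
$$Af(z)=\mathbb E f(z+X),\qquad If(z)=\mathbb E[f(z+X)\mid z+X\in\Lambda].$$
Both operators are averages of values of $f$ in $z+[0,L]^d$, and $A$ commutes with translations. The operator $I$ reads only grid points. It is a discrete form of Schoenberg's B-spline approximation [10].

A *table* is a map $a:\Lambda\to[0,1]$. The value $Ia(z)$ is an average of $O(r^d)$ entries, whose coefficients come from the law of one coordinate of $X$. This law is tabulated once, in $\tilde O(N)$ time.

A function is *smooth* if it is a finite convex combination of functions $z\mapsto c+Ia(z-w)$, where $a$ is a table, $c\in\mathbb R$ and $w\in\mathbb Z^d$. Averages of translates of smooth functions are smooth. The next lemma is an aliasing estimate of a familiar kind; compare [9] for Gaussians.

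*Lemma 3.1:* For every smooth $f$ and all $z,\rho\in\mathbb Z^d$,
$$\big|\,\mathbb E[f(z+X)\mid X\in\rho+\Lambda]-Af(z)\,\big|\le\eta .$$
In particular, $|If-Af|\le\eta$ everywhere.

PROOF. It suffices to consider $f=Ia$. Let $X'$ be an independent copy of $X$. Since $Ia(y)=N^d\sum_{i\in\Lambda}a(i)\Pr[X'=i-y]$, we have
$$\mathbb E[f(z+X)\mid X\in\rho+\Lambda]=N^d\sum_{i\in\Lambda}a(i)\Pr[X+X'=i-z\mid X\in\rho+\Lambda].$$
The same formula without the conditioning gives $Af(z)$. At most $(2r)^d$ points $i$ contribute. So it is enough to show that the conditioning changes each probability by at most $N^d2^{-r/2}$.

Put $\varphi(\xi)=N^{-1}\sum_{u=0}^{N-1}e^{2\pi\mathrm i u\xi}$, and $\Phi(\xi)=\prod_k\varphi(\xi_k)^r$ for $\xi\in\mathbb R^d$. Expanding the indicator of $\rho+\Lambda$ in characters gives
$$\Pr[X+X'=y\mid X\in\rho+\Lambda]=\sum_{j\in[0,N-1]^d}e^{-2\pi\mathrm i\langle j,\rho\rangle/N}\int_{\mathbb R^d/\mathbb Z^d}\Phi(\xi+j/N)\,\Phi(\xi)\,e^{-2\pi\mathrm i\langle\xi,y\rangle}\,d\xi .$$
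The term $j=0$ is the unconditional probability. If $j_k\ne0$, then one of $\xi_k$ and $\xi_k+j_k/N$ has distance at least $1/(2N)$ from $\mathbb Z$. At that point $|\varphi|\le1/(N\sin\frac{\pi}{2N})\le2^{-1/2}$. As $|\varphi|\le1$ everywhere, each of the other terms has modulus at most $2^{-r/2}$. □

### B. Selectors

A *network* is a directed multigraph in which each arc $e$ has a cost $c(e)\ge0$ and a vector $w(e)\in\mathbb Z_{\ge0}^d$, and each node $v$ has a finite *region* $D_v\subset\mathbb Z^d$. Costs and vectors add along walks. A walk may also use *free loops*, which have cost zero and an arbitrary nonnegative integer vector. They are not counted as arcs and will be discarded at the end.

A *route* $(p,x,y)$ consists of a walk $p$ from $u$ to $v$ and points $x\in D_u$ and $y=x+w(p)\in D_v$. Two routes can be concatenated if the first ends at the node and point where the second begins.

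Fix an integer $S\ge0$ and a random vector $Y\in[0,4L]^d$. Put $Bf(z)=\mathbb Ef(z+Y)$. The operators $A$ and $B$ commute. The *window* of $v$ is
$$\Lambda\cap\big(D_v+[0,(S+5)L]^d\big),$$
and $\Delta\ge1$ denotes an upper bound on the size of a window.

An *input* consists of a table $a_u$ for every node $u$. We write $F_u=Ia_u$. A walk $q$ that starts at $u$ then defines the smooth function
$$F_q(z)=c(q)+F_u(z-w(q)).$$
We also use a null walk $\bot$, with $F_\bot\equiv1$. The *best* of some candidate walks at a grid point $i$ is the one with the smallest $F_q(i)$, or $\bot$ if no candidate has $F_q(i)<1$.

*Definition 3.2* (selector): A selector receives an input. For every node $v$ and every $i\in\Lambda$ it chooses $q(v,i)$, which is either $\bot$ or a walk ending at $v$ with $F_{q(v,i)}(i)<1$. Outside the window of $v$ the choice is $\bot$. Its output consists of the tables $a'_v(i)=F_{q(v,i)}(i)$, and we write $F'_v=Ia'_v$. The selector has *order* $\sigma$ and *error* $\theta$ for a set $\mathcal R$ of routes if
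$$BA^{\ell}F'_v(y)\le c(p)+BA^{\ell+1}F_u(x)+\theta \tag{1}$$
holds for every input, every route $(p,x,y)\in\mathcal R$ from $u$ to $v$, and every integer $\ell$ with $\sigma\le\ell\le S$.

The right side of (1) equals $BA^{\ell+1}F_p(y)+\theta$. Thus the output is as good as every route in $\mathcal R$, after enough averaging. A walk is stored by its first node, its cost, its vector and, if it is a concatenation of two nonempty walks, pointers to these.

For a set $E'$ of arcs, let $\mathsf{ArcSelect}(E')$ choose, at each point $i$ in the window of each node $v$, the best among the empty walk at $v$ and the arcs of $E'$ that enter $v$.

*Lemma 3.3:* $\mathsf{ArcSelect}(E')$ has order $0$ and error $\eta$ for all routes whose walk is empty or is one arc of $E'$. It takes $\tilde O(\Delta)$ time per node and per arc of $E'$.

PROOF. Let $(p,x,y)$ be such a route, ending at $v$. For $z\in y+[0,(S+4)L]^d$, all grid points read by $I$ at $z$ lie in the window of $v$. Hence $F'_v(z)\le IF_p(z)\le AF_p(z)+\eta$. Now apply $BA^\ell$ at $y$. □

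### C. Composing Two Selectors

Algorithm 1 combines two selectors on the same nodes. Its last step returns to the original input, and so undoes the interpolations made in between.

**Algorithm 1** $\mathsf{Compose}(P_1,P_2)$, on input $F$

- **Step 1** Run $\mathsf{ArcSelect}(\emptyset)$ on $F$. Call the output $a^0,F^0$.
- **Step 2** Run $P_1$ on $F^0$. Call its choices $q_1(\cdot,\cdot)$ and its output $a^1,F^1$.
- **Step 3** Run $P_2$ on $F^1$. Call its choices $q_2(\cdot,\cdot)$ and its output $a^2,F^2$.
- **Step 4** For each node $v$ and each $i'$ in its window, choose the best at $i'$, *with respect to $F$*, of the following walks. Take any $i\in\Lambda\cap(i'-[0,2L]^d)$ with $q_2=q_2(v,i)\ne\bot$, and let $u$ be the first node of $q_2$. Take any $j\in\Lambda\cap(i-w(q_2)+[0,L]^d)$ with $q_1=q_1(u,j)\ne\bot$. The concatenation $q_1q_2$ is a candidate.

*Theorem 3.4:* Let $P_1$ and $P_2$ have order $\sigma$ and errors $\theta_1,\theta_2$ for route sets $\mathcal R_1,\mathcal R_2$. Then $\mathsf{Compose}(P_1,P_2)$ has order $\sigma+2$ and error $\theta_1+\theta_2+5\eta$ for all concatenations of a route in $\mathcal R_1$ with a route in $\mathcal R_2$. Besides one call to each of $P_1$ and $P_2$, it takes $\tilde O(\Delta)$ time per node.

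PROOF. Step 4 examines $O(r^{2d})$ candidates per grid point, which gives the time bound. We have $a^0_u\ge F_u$ on all of $\Lambda$, since $F_u\le1$. By Lemma 3.1,
$$F^0_u\ge AF_u-\eta\quad\text{everywhere, for every node }u. \tag{2}$$

Fix a node $v$ and a point $y\in D_v$. We claim that
$$AF'_v(i)\le a^2_v(i)+3\eta\quad\text{for all } i\in\Lambda\cap\big(y+[0,(S+3)L]^d\big). \tag{3}$$
If $q_2=q_2(v,i)$ is $\bot$, then $a_v^2(i)=1$ and (3) is trivial. Otherwise let $q_2$ start at $u$, and put $z=i+X$ and $j=z-w(q_2)$. By definition,
$$a^2_v(i)=\mathbb E\big[c(q_2)+a^1_u(j)\;\big|\;X\in w(q_2)+\Lambda\big]. \tag{4}$$
We show that every outcome with $X\in w(q_2)+\Lambda$ satisfies
$$F'_v(z)\le c(q_2)+a^1_u(j)+2\eta. \tag{5}$$
If $q_1=q_1(u,j)$ is $\bot$, the right side is at least $1$. Otherwise let $q=q_1q_2$, and let $u_0$ be its first node. Every grid point in $z+[0,L]^d$ lies in $i+[0,2L]^d$. So it lies in the window of $v$ and has $q$ as a candidate. Using Lemma 3.1 and then (2), we get
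$$F'_v(z)\le IF_q(z)\le c(q)+AF_{u_0}(z-w(q))+\eta\le c(q_2)+\big[c(q_1)+F^0_{u_0}(j-w(q_1))\big]+2\eta .$$
The bracket equals $a^1_u(j)$, which proves (5). Take the conditional expectation of (5), use (4), and apply Lemma 3.1 to $F'_v$. This proves (3).

Next apply $I$ to (3), and Lemma 3.1 to the smooth function $AF'_v$. We obtain
$$A^2F'_v(z)\le F^2_v(z)+4\eta\quad\text{for all }z\in y+[0,(S+2)L]^d. \tag{6}$$

Finally, let $(p_1,x,x')\in\mathcal R_1$ lead from $u$ to $u'$, and let $(p_2,x',y)\in\mathcal R_2$ lead from $u'$ to $v$. Let $\sigma+2\le\ell\le S$. By (6), the guarantees of $P_2$ and $P_1$, and Lemma 3.3, in this order,
$$\begin{aligned}
BA^\ell F'_v(y)&\le BA^{\ell-2}F^2_v(y)+4\eta\\
&\le c(p_2)+BA^{\ell-1}F^1_{u'}(x')+\theta_2+4\eta\\
&\le c(p_1p_2)+BA^{\ell}F^0_u(x)+\theta_1+\theta_2+4\eta\\
&\le c(p_1p_2)+BA^{\ell+1}F_u(x)+\theta_1+\theta_2+5\eta .\qquad\square
\end{aligned}$$

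The errors of $P_1$ and $P_2$ add up, but their orders do not. Errors can be made exponentially small by increasing $r$. The order determines how far a route may be displaced.

### D. Networks with Ordered Blocks

Suppose that the nodes are partitioned into *blocks* $V_1,\dots,V_b$, and that every arc between two blocks leads to the later one. For each block let $\mathcal R_j$ be a set of routes inside $V_j$ that contains all routes with an empty walk. A route is *admissible* if it is a concatenation of routes from the sets $\mathcal R_j$, with a one-arc route between different blocks inserted between each two consecutive ones.

*Theorem 3.5:* Suppose that each block has a selector of order $\sigma_0$ and error $\theta_0\ge\eta$ for $\mathcal R_j$. Then the admissible routes have a selector of order $\sigma_0+4\lceil\log b\rceil$ and error $b\theta_0+11(b-1)\eta$. It calls each block selector once, and otherwise takes $\tilde O(\Delta)$ time per node and per arc.

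PROOF. We use induction on $b$. The case $b=1$ is given. Split the blocks into a first half and a second half, whose sizes differ by at most one. Take a selector for each half by induction, and extend it to the nodes of the other half by $\mathsf{ArcSelect}(\emptyset)$. Call the results $P_1$ and $P_2$. By Lemma 3.3 they also serve the empty routes of the other half, with no increase in order or error. Let $E'$ be the set of arcs between the halves, and use
$$\mathsf{Compose}\big(\mathsf{Compose}(P_1,\mathsf{ArcSelect}(E')),\,P_2\big).$$
Every admissible route is a concatenation of three possibly empty routes, served by $P_1$, $\mathsf{ArcSelect}(E')$ and $P_2$ respectively. By Theorem 3.4, the order exceeds the larger order of the halves by at most $4$. The error exceeds the sum of their errors by at most $11\eta$. Each node and each arc takes part in $O(1+\log b)$ recursive calls. □

Taking single nodes as blocks, with $\mathsf{ArcSelect}(\emptyset)$ as their selectors, gives the following.

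*Corollary 3.6:* An acyclic network with $b$ nodes has a selector of order $4\lceil\log b\rceil$ and error $12b\eta$ for all routes that use no free loops and whose position at every node lies in the region of that node. It takes $\tilde O(\Delta)$ time per node and per arc.

## IV. A Selector for Short Paths

Now let the network be an arbitrary directed graph with $n\ge2$ nodes and $m$ arcs, in which all nodes have the same region $D$. A path $p$ is *short* if $w(p)\le N\mathbf1$. We construct small acyclic networks that are, on average, as good as all short paths, and apply Corollary 3.6 to them.

The recurrence in this section, and its evaluation by Dijkstra's algorithm, follow Ashvinkumar [2]. Our clocks are discrete and run for only $r$ ticks near one grid point. We use the recurrence only to order the nodes.

### A. Local Clocks

In each of the $d$ coordinates, mark every positive integer independently with probability $1/N$. For $\kappa\in[1,r]^d$, let $\Gamma_\kappa$ be the vector whose $k$th coordinate is the $\kappa_k$th marked integer in coordinate $k$. Put $\mathbf r=r\mathbf1$ and $Q=[1,4L]^d$.

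A coordinate of $\Gamma_{\mathbf r}$ is at most $N$ with probability at most $\binom Nr N^{-r}\le2^{1-r}$. It exceeds $4L$ only if $[1,4L]$ contains fewer than $r$ marks. By Markov's inequality applied to $2^{-(\text{number of marks})}$, this has probability at most $2^r(1-\frac1{2N})^{4rN}\le2^{-r}$.

Let $Y=\Gamma_{\mathbf r}$ if $\Gamma_{\mathbf r}\in[N+1,4L]^d$, and $Y=4L\mathbf1$ otherwise. Then
$$Y\in[N+1,4L]^d,\qquad \Pr[Y\ne\Gamma_{\mathbf r}]\le3d\,2^{-r}\le\eta. \tag{7}$$
From now on $B$ is the operator defined by this $Y$.

Let $f:\mathbb Z^d\to[0,1]$ equal $1$ at every point that has a nonpositive coordinate. Put $\langle f\rangle_\kappa=\mathbb Ef(\Gamma_\kappa)$, and $\langle f\rangle_\kappa=1$ if $\kappa$ has a nonpositive coordinate. For $w\ge0$, let $\pi_w(j)$ be the probability that $[1,w_k]$ contains exactly $j_k$ marks of coordinate $k$, for every $k$. Then, for $\kappa\in[1,r]^d$,
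$$\mathbb Ef(\Gamma_\kappa-w)=\sum_{j\ge0}\pi_w(j)\,\langle f\rangle_{\kappa-j}. \tag{8}$$
Indeed, condition on $j$. If $\kappa-j\ge\mathbf1$, then $\Gamma_\kappa-w$ is distributed as $\Gamma_{\kappa-j}$. Otherwise it has a nonpositive coordinate.

### B. An Acyclic Network for One Grid Point

Put
$$g=\lfloor\log 4L\rfloor+1,\qquad b=n(r^d+dg),\qquad \sigma=4\lceil\log b\rceil .$$
Fix an input $F$ and a grid point $o$. For every node $u$ let
$$f_u(z)=\begin{cases}A^{\sigma+1}F_u(o+z),& z\in Q,\\ 1,&\text{otherwise.}\end{cases}$$
Algorithm 2 computes numbers $\mathrm{val}(v,\kappa)$ for $\kappa\in[1,r]^d$. We set $\mathrm{val}(v,\kappa)=1$ when $\kappa$ has a nonpositive coordinate. For an arc $e=(u,v)$ we write
$$T_e(\kappa)=c(e)+\sum_{j\ge0}\pi_{w(e)}(j)\,\mathrm{val}(u,\kappa-j).$$
The quantities $\langle f_v\rangle_\kappa$ and $T_e(\kappa)$ may be computed with an upward error of at most $\eta$.

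**Algorithm 2** $\mathsf{Unfold}(o)$

- **Step 1** Do the following for each $\kappa\in[1,r]^d$, in lexicographic order. Give every node $v$ the smallest of $\langle f_v\rangle_\kappa$ and the numbers $\mathrm{val}(v,\kappa-\mathbf e_k)$, $1\le k\le d$, as its key. Repeatedly extract a node $u$ of smallest key, and let $\mathrm{val}(u,\kappa)$ be that key. For each arc $e=(u,v)$ with $v$ not yet extracted, lower the key of $v$ to $T_e(\kappa)$ if this is smaller.
- **Step 2** Form a network $H_o$ with nodes $(v,\kappa)$. Copy an arc $(u,v)$ to an arc from $(u,\kappa)$ to $(v,\kappa)$ whenever $u$ was extracted before $v$ in round $\kappa$. Join $(v,\kappa)$ to the copy of $v$ in the next round by an arc with zero cost and zero vector.
- **Step 3** For each $u$, add a chain of $dg$ steps from a new *entry node* $u^\circ$ to $(u,\mathbf1)$. There is one step for each pair $(k,j)$ with $1\le k\le d$ and $0\le j<g$. It consists of two parallel arcs of cost zero, with vectors $0$ and $2^j\mathbf e_k$. Give every node of $H_o$ the region $o+Q$.

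The network $H_o$ is acyclic and has $b$ nodes. Each chain can contribute any vector in $[0,4L]^d$. A path of $H_o$ from $u^\circ$ to $(v,\kappa)$ projects to a walk from $u$ to $v$ with the same cost and vector, where the chain becomes a free loop.

Define
$$\Psi_{v,\kappa}(z)=\min\{c(q)+f_u(x)\}.$$
The minimum is over all nodes $u$, all paths $q$ of $H_o$ from $(u,\mathbf1)$ to $(v,\kappa)$, and all $x\le z-w(q)$.

*Lemma 4.1:* Algorithm 2 takes $\tilde O(m+n)$ time, after a single preprocessing of $\tilde O(N)$ time. For every path $p$ from $u$ to $v$ and every $\kappa\in[1,r]^d$,
$$\langle\Psi_{v,\kappa}\rangle_\kappa\le\mathrm{val}(v,\kappa)\le c(p)+\mathbb Ef_u(\Gamma_\kappa-w(p))+n\eta. \tag{9}$$

PROOF. The initial keys ensure that $\mathrm{val}(u,\kappa)\le\mathrm{val}(u,\kappa-j)\le1$ for all $j\ge0$. Hence $T_e(\kappa)\ge\mathrm{val}(u,\kappa)$ for $e=(u,v)$, and keys are extracted in nondecreasing order. Consequently
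$$\mathrm{val}(v,\kappa)\le T_e(\kappa)+\eta\quad\text{for every arc }e=(u,v).$$
If $u$ is extracted before $v$, this follows from the update. Otherwise $\mathrm{val}(v,\kappa)\le\mathrm{val}(u,\kappa)\le T_e(\kappa)$. We also have $\mathrm{val}(u,\kappa)\le\langle f_u\rangle_\kappa+\eta$. Induction along $p$, using (8) for the translates of $f_u$, gives the right inequality of (9). The empty prefix and each of the at most $n-1$ arcs contribute an error $\eta$.

For the left inequality, note three properties of $\Psi_{v,\kappa}$. It is nonincreasing in $z$. It equals $1$ at points with a nonpositive coordinate. Finally, the zero arcs give $\Psi_{v,\kappa}\le f_v$, and $\Psi_{v,\kappa}\le\Psi_{v,\kappa'}$ for every earlier round $\kappa'$. We argue by induction on the order of extraction, according to the origin of the final key of $v$.

- If the key came from $\langle f_v\rangle_\kappa$, use $\Psi_{v,\kappa}\le f_v$.
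- Suppose that it is $\mathrm{val}(v,\kappa')$ with $\kappa'=\kappa-\mathbf e_k$. If $\kappa_k=1$, the key is $1$ and there is nothing to prove. Otherwise $\Gamma_\kappa\ge\Gamma_{\kappa'}$, so $\langle\Psi_{v,\kappa}\rangle_\kappa\le\langle\Psi_{v,\kappa'}\rangle_{\kappa'}\le\mathrm{val}(v,\kappa')$.
- Suppose that it came from $T_e(\kappa)$ with $e=(u,v)$. Then round $\kappa$ contains a copy of $e$, so $\Psi_{v,\kappa}(z)\le c(e)+\Psi_{u,\kappa}(z-w(e))$. By (8),
$$\langle\Psi_{v,\kappa}\rangle_\kappa\le c(e)+\sum_j\pi_{w(e)}(j)\langle\Psi_{u,\kappa}\rangle_{\kappa-j}\le T_e(\kappa).$$
The last step uses $\Psi_{u,\kappa}\le\Psi_{u,\kappa-j}$ and the induction hypothesis for the terms with $\kappa-j\ge\mathbf1$. In the other terms both values are $1$.

It remains to bound the time. There are $r^d$ rounds. Each $T_e(\kappa)$ involves at most $r^d$ values of $\mathrm{val}$ other than the default $1$, with products of binomial probabilities as coefficients. Since the coordinates are independent,
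$$1-\langle f_v\rangle_\kappa=\sum_{i\in\Lambda}(1-a_v(i))\prod_{k=1}^d\beta(\kappa_k,i_k-o_k),$$
where
$$\beta(\alpha,j)=N\sum_{z=1}^{4L}\Pr[\text{the $\alpha$th mark is at }z]\,\Pr[Z=j-z]$$
and $Z$ is the sum of $\sigma+2$ independent copies of a coordinate of $X$. Only $\tilde O(1)$ pairs with $\alpha\le r$ and $j\in N\mathbb Z$ give nonzero values. These do not depend on $o$ or on the input, and are tabulated in $\tilde O(N)$ time. □

### C. The Selector

Assume $S\ge\sigma+1$. The *anchors* are the grid points in $D+[0,(S-\sigma)L]^d$.

**Algorithm 3** $\mathsf{ShortSelect}$, on input $F$

- **Step 1** For each anchor $o$, construct $H_o$. Run on it the selector of Corollary 3.6, with $0$ in place of $Y$ and $\sigma$ in place of $S$. As input give $u^\circ$ the table $a_u$, and give all other nodes the constant table $1$. Let $F^o_v$ be the output function at $(v,\mathbf r)$.
- **Step 2** For each node $v$ and each $i$ in its window, choose the best among the projections of the walks chosen at $((v,\mathbf r),i)$ in the runs of Step 1.

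A walk chosen in Step 1 has value below $1$, so it starts at an entry node. Its projection has the same function $F_q$.

*Theorem 4.2:* $\mathsf{ShortSelect}$ has order $\sigma+1$ and error $13b\eta$ for all routes whose walk is a short path. It takes $\tilde O((m+n)\Delta)$ time, apart from the preprocessing.

PROOF. There are at most $\Delta$ anchors. Each $H_o$ has $\tilde O(m+n)$ nodes and arcs, and its windows have size $\tilde O(1)$. This gives the time bound.

Fix an anchor $o$ and a node $v$. We first show that
$$A^\sigma F^o_v(o+z)\le\Psi_{v,\mathbf r}(z)+12b\eta\quad\text{for all }z\in Q. \tag{10}$$
This is trivial if $\Psi_{v,\mathbf r}(z)=1$. Otherwise the minimum is attained by some $u,q,x$ with $x\in Q$, and then $z-w(q)-x\in[0,4L]^d$. Precede $q$ by a path through the chain of $u$ that has this vector. We obtain a route from $u^\circ$ at position $o+x$ to $(v,\mathbf r)$ at position $o+z$. Positions never decrease along it, so they all lie in $o+Q$. Corollary 3.6, with $\ell=\sigma$, gives (10).

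Let $p$ be a short path from $u$ to $v$. By (7), both $Y$ and $Y-w(p)$ lie in $Q$. Average (10) over $z=Y$, and use (9) and, twice, (7):
$$BA^\sigma F^o_v(o)\le c(p)+\mathbb Ef_u(Y-w(p))+(12b+n+2)\eta=BA^{\sigma+1}F_p(o)+(12b+n+2)\eta .$$
The left side reads grid points in $o+[0,(\sigma+5)L]^d$. They lie in the window of $v$, so by Step 2 the table $a'_v$ is no larger there than the table of $F^o_v$. Hence every anchor $o$ satisfies
$$BA^\sigma F'_v(o)\le BA^{\sigma+1}F_p(o)+(12b+n+2)\eta .$$

Let $y\in D$ and $z\in y+[0,(S-\sigma-1)L]^d$. All grid points read by $I$ at $z$ are anchors. Apply $I$ at $z$ to the last inequality, and use Lemma 3.1 on both sides. As $n+4\le b$, we get
$$BA^{\sigma+1}F'_v(z)\le BA^{\sigma+2}F_p(z)+13b\eta .$$
Applying $A^{\ell-\sigma-1}$ at $y$ gives (1) for $\sigma+1\le\ell\le S$. □

## V. An FPTAS for SMCP and FMCP

### A. Covering All Feasible Paths

Let bounds $W_1,\dots,W_K>0$ and precisions $\epsilon,\gamma\in(0,1/2]$ be given. For a sufficiently large integer constant $C_K$ put
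$$\lambda=\Big\lceil\log\frac n{\epsilon\gamma}\Big\rceil,\quad r=C_K\lambda,\quad N=n,\quad h=\lceil r^2/\epsilon\rceil,\quad T=hN,\quad M=\lceil4n/\gamma\rceil .$$
With $b$ and $\sigma$ as in Section IV, put
$$S=\sigma+1+4\lceil\log(dh+1)\rceil,\qquad\theta=24(dh+1)b\eta .$$
Both $S$ and $\log(\theta2^{r/2})$ are $O(\lambda+\log r)$, with constants that do not depend on $C_K$. The same holds for the logarithms of the node counts and window sizes below. We can therefore fix $C_K$ so that the standing assumption of Section III holds and
$$S+7\le r,\qquad\theta\le\gamma/4. \tag{11}$$

Write $\tau(z)=z_1+\dots+z_d$. A *label* at $v$ is an implicitly stored $s$–$v$ path, together with $K$ numbers that bound its weights from above.

**Algorithm 4** $\mathsf{Cover}(G,s,W_1,\dots,W_K,\epsilon,\gamma)$

- **Step 1** Delete every arc with $\omega_k(e)>W_k$ for some $k$. For the others, set $w_k(e)=\lfloor T\omega_k(e)/W_k\rfloor$ for $k\le d$, and $c(e)=\lceil M\omega_K(e)/(2W_K)\rceil/M$.
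- **Step 2** For $j=0,\dots,dh$, form a block that is a copy of $G$. Its nodes $(v,j)$ have the region $\{z\in[0,T]^d:\lfloor\tau(z)/N\rfloor=j\}$. For each arc $e=(u,v)$, add a copy from $(u,j)$ to $(v,j')$ whenever $j<j'\le dh$ and $j'-j-\lfloor\tau(w(e))/N\rfloor\in\{0,1\}$.
- **Step 3** Give $(s,0)$ the table that is $0$ at grid points $i\ge0$ and $1$ elsewhere. Give all other nodes the constant table $1$. Run the selector of Theorem 3.5, with $\mathsf{ShortSelect}$ in every block.
- **Step 4** For each walk $q\ne\bot$ chosen at a node $(v,j)$, output a label at $v$. Its path is the projection of $q$ to $G$, with free loops and cycles removed. Its bounds are $W_k(w_k(q)+n)/T$ for $k\le d$, and $2W_Kc(q)$ for $k=K$.

*Theorem 5.1:* Algorithm 4 runs in $O(m\epsilon^{-(K-1)}\lambda^{O(K)})$ time. For every vertex $v$ and every $s$–$v$ path $p$ with $\omega_k(p)\le W_k$ for all $k$, it outputs a label at $v$ whose bounds are at most
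$$\omega_k(p)+\epsilon W_k\quad(1\le k<K)\qquad\text{and}\qquad\omega_K(p)+\gamma W_K .$$
The path of any label can be listed in $O(n\epsilon^{-1}\lambda^{O(K)})$ time.

PROOF. *Validity of the labels.* A chosen walk has value below $1$, so it starts at $(s,0)$. Removing loops and cycles increases neither cost nor vector. The remaining path has fewer than $n$ arcs, and each loses less than $1$ in the rounding of $w_k$. So the numbers in Step 4 are upper bounds.

*Approximation.* By Theorems 4.2 and 3.5, the selector in Step 3 has order $S$ and error at most $\theta$. Let $p$ be as in the statement. Then
$$w(p)\le T\mathbf1,\qquad c(p)\le\frac{\omega_K(p)}{2W_K}+\frac\gamma4 .$$
Lift $p$ by placing the end of each prefix $p'$ in block $\lfloor\tau(w(p'))/N\rfloor$, at position $w(p')$. Step 2 provides all arcs needed to change blocks. A piece of $p$ inside one block has coordinate sum less than $N$, so it is a short path. Hence the lift is an admissible route from $(s,0)$ at position $0$ to some $(v,j)$ at position $y=w(p)$.

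The function $F_{(s,0)}$ vanishes on the nonnegative orthant. So (1), with $\ell=S$, gives
$$BA^SF'_{(v,j)}(y)\le c(p)+\theta<1 .$$
The left side is an average of output entries at grid points in $y+[0,(S+5)L]^d$. One of these points $i$ therefore has a chosen walk $q\ne\bot$ with
$$c(q)+F_{(s,0)}(i-w(q))\le c(p)+\theta<1 .$$
This gives $c(q)\le c(p)+\theta$, and by (11) the last bound of the label is at most $\omega_K(p)+\gamma W_K$.

Moreover, $F_{(s,0)}$ equals $1$ wherever some coordinate is below $-L$. Thus $w(q)\le i+L\mathbf1\le w(p)+(S+6)L\mathbf1$. For $k\le d$ we conclude from (11) that
$$\frac{W_k(w_k(q)+n)}T\le\omega_k(p)+W_k\frac{(S+6)r+1}h\le\omega_k(p)+\epsilon W_k .$$

*Number of operations.* The rounding in Step 1 can be done by binary search. In a window, each of the first $d-1$ coordinates takes at most $h+(S+5)r+1$ values. Once these are fixed, the last coordinate takes at most $d(S+5)r+2$ values. Hence $\Delta=\tilde O(h^{d-1})$. The network has $O(h)$ blocks and $O(mh)$ nodes and arcs. Theorems 3.5 and 4.2 give $\tilde O(mh^d)$ operations in total.

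*Length of the numbers.* Say that a table has depth $j$ if its entries are multiples of $1/(MN^{drj})$. An output entry of any selector is $1$, or is a walk cost plus one value $Ia_u(\cdot)$ of its own input. So an input of depth $j$ produces an output of depth $j+1$. The two calls in Steps 2 and 3 of $\mathsf{Compose}$ receive depths $j+1$ and $j+2$, and $\mathsf{ShortSelect}$ passes its input on unchanged. Calls are nested $O(r)$ deep, so all tables have depth $O(r)$. They can be stored exactly with $O(r^3)$ bits per entry. The keys in Algorithm 2 need accuracy $\eta$ only, for which $O(r)$ bits suffice. Thus each operation takes $r^{O(1)}$ time.

*Listing a path.* Within each block, a chosen walk is the projection of at most one path of one network $H_o$. It therefore expands to at most $(dh+1)(b+1)$ arcs. Following the pointers and removing cycles takes $\tilde O(nh)$ time. □

### B. The FPTAS

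We obtain the scale of the optimum from the $K$-approximation algorithm of [14]. No further search over the optimal value is needed.

**Algorithm 5** $\mathsf{FastSMCP}(G,s,t,K,W,\epsilon)$

- **Step 1** Find a shortest $s$–$t$ path for the edge lengths $\max_k\omega_k(e)/W$, and let $U$ be its length. If $U=0$, output this path and stop.
- **Step 2** Run Algorithm 4 with all bounds equal to $UW$ and both precisions equal to $\epsilon/K$.
- **Step 3** Among the labels at $t$, take one whose largest bound is smallest. Output its path.

*Theorem 5.2:* For every constant $K\ge2$ and every $0<\epsilon\le1$, Algorithm 5 finds a $(1+\epsilon)$-approximation to both $\mathsf{SMCP}(G,s,t,K,W)$ and $\mathsf{FMCP}(G,s,t,K,W)$ in time
$$O\!\left(\frac m{\epsilon^{K-1}}\log^{O(K)}\frac n\epsilon\right).$$

PROOF. The length in Step 1 of any path $p$ lies between $\max_k\omega_k(p)/W$ and $\sum_k\omega_k(p)/W$. Hence $\zeta^{opt}\le U\le K\zeta^{opt}$, as in [14, Theorem 3.1]. If $U=0$, the path found is optimal. Otherwise an optimal path satisfies the bounds of Step 2. By Theorem 5.1, some label at $t$ has all its bounds at most
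$$\zeta^{opt}W+\frac\epsilon KUW\le(1+\epsilon)\zeta^{opt}W .$$
The time bound also follows from Theorem 5.1. □

This bound is asymptotically smaller than $m(n/\epsilon)^{K-1}$ whenever $\log(1/\epsilon)=n^{o(1)}$. For feasible instances of FMCP, [14] also gives the bound $O(n\log n+m(\mathcal H/\epsilon)^{K-1})$, where $\mathcal H$ is the least number of hops of a feasible path. That bound can still be better when $\mathcal H$ is polylogarithmic.

### C. Keeping One Weight Exact

The running time in Theorem 5.1 is only polylogarithmic in $1/\gamma$. For integer weights this allows us to remove the error in $\omega_K$.

*Corollary 5.3:* Let all weights be integers in $[0,C]$, where $C\ge1$, and let $0<\epsilon\le1$. In $O(m\epsilon^{-(K-1)}\log^{O(K)}(nC/\epsilon))$ time one can compute labels with the following property. For every vertex $v$ and every $s$–$v$ path $p$, some label at $v$ has bounds at most $(1+\epsilon)\omega_k(p)$ for $k<K$, and at most $\omega_K(p)$ for $k=K$.

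PROOF. Run Algorithm 4 with $W_K=nC$ and precisions $\epsilon/2$ and $\gamma=1/(2nC)$. Do so for every choice of $W_1,\dots,W_d$ among the powers of two between $1$ and $2nC$. Round all bounds of the labels down to integers, which keeps them valid.

Given $p$, consider the run in which each $W_k$, $k\le d$, is the least power of two that is at least $\max\{1,\omega_k(p)\}$. If $\omega_k(p)\ge1$, the additive error is at most $\epsilon\,\omega_k(p)$. If $\omega_k(p)=0$, or if $k=K$, it is at most $1/2$ and disappears in the rounding. There are $O(\log^d(nC))$ runs. □

In particular, if some $s$–$t$ path meets $K$ given bounds, a scan of the labels at $t$ finds a path that meets the last bound exactly and the others within a factor $1+\epsilon$.

## VI. A Matching Lower Bound

SETH states that for every $\mu>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in $O(2^{(1-\mu)n})$ time. We use the following result of Abboud, Bringmann, Hermelin and Shabtay [1].

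*Direct-OR Theorem* [1]: Assume SETH. For all $\alpha,\mu>0$ there is a constant $c$ such that the following problem cannot be solved in $O(Z^{1+\alpha-\mu})$ time. Given $Z$ instances of Subset Sum, each with at most $c\log Z$ numbers and a target that is $O(Z^\alpha)$, decide whether at least one of them has a solution.

In [1] this yields a lower bound for paths with two weights. We extend it to $K$ weights by the standard device of splitting numbers into digits. A related bound for multidimensional knapsack appears in [5].

*Theorem 6.1:* Assume SETH, and fix $K\ge2$, $\nu>0$ and $0<\mu<1$. No algorithm finds a $(1+\epsilon)$-approximation to SMCP, or to FMCP, in $O((m/\epsilon^{K-1})^{1-\mu})$ time. This holds even for $\epsilon=m^{-\nu}$, for polynomially bounded integer weights, and for undirected graphs or directed acyclic graphs.

PROOF. Put $\alpha=\nu d$, and take $Z$ instances as in the Direct-OR Theorem. Delete the numbers that exceed their target, and pad each instance with zeros to $\ell=O(\log Z)$ numbers. Choose an integer $R=O(Z^\nu)$, $R\ge2$, such that $R^d$ exceeds all targets. For a number $x$, let $\vec x\in[0,R-1]^d$ be its vector of digits in base $R$.

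A subset solves an instance exactly when its digit vectors add up to some $y\in[0,\ell R]^d$ for which $\sum_ky_kR^{k-1}$ equals the target. There are at most $(\ell+1)^d$ such $y$, because $y_1,\dots,y_{k-1}$ determine $y_k$ modulo $R$. The same observation lets us list them.

Put $W=\ell dR$. For each instance and each such $y$, build a chain from $s$ to $t$. For each number $x$ of the instance, the chain has a pair of parallel edges with weights
$$(\vec x,\;dR-\tau(\vec x))\qquad\text{and}\qquad(0,\dots,0,\;dR).$$
It ends with one edge of weights $(W\mathbf1-y,\ \tau(y))$. Different chains share only $s$ and $t$, so every $s$–$t$ path follows one chain. Parallel edges can be avoided by subdivision. In the directed case all edges point towards $t$.

A path corresponds to a subset. If the digit vectors of this subset add up to $z$, the weights of the path are
$$(W\mathbf1+z-y,\;\;W+\tau(y)-\tau(z)).$$
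They are all at most $W$ exactly when $z\le y$ and $\tau(z)\ge\tau(y)$, that is, when $z=y$.

Add pendant edges until $m\ge(2W)^{1/\nu}$. We still have $m\le Z^{1+o(1)}$, and $\epsilon=m^{-\nu}\le1/(2W)$. Since the weights are integers, a $(1+\epsilon)$-approximation to either problem has all weights at most $W$ exactly when some instance has a solution. The supposed algorithm would decide this in time $Z^{1+o(1)}+Z^{(1+\alpha)(1-\mu)+o(1)}$. This contradicts the Direct-OR Theorem, applied with $\min\{\alpha,\mu\}/2$ in place of $\mu$. □

Taking $\nu$ large shows that, under SETH, no running time $m^{O(1)}\epsilon^{-\beta}$ with $\beta<K-1$ is possible.

## VII. Conclusions

For every constant $K\ge2$, we have given a deterministic FPTAS for routing under $K$ nonnegative additive constraints whose running time is $m/\epsilon^{K-1}$ up to polylogarithmic factors. Under SETH this is optimal up to subpolynomial factors, for every polynomial relation between $m$ and $1/\epsilon$. For integer weights, one constraint can be enforced exactly at a further cost that is polylogarithmic in the largest weight.

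The results are asymptotic. We have not optimized the factor $\log^{O(K)}(n/\epsilon)$ or implemented the algorithms, and on small networks the schemes of [14] are likely to be faster. It remains open how far this factor can be reduced, and whether one constraint can be enforced exactly for real weights within the time bound of Theorem 5.2.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay; SETH-based lower bounds for Subset Sum and Bicriteria Path; *ACM Transactions on Algorithms*; Vol. 18 (2022); arXiv:1704.04546.

[2] V. Ashvinkumar; A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs; arXiv:2610.18337, 2026.

[3] V. Ashvinkumar, A. Bernstein and A. Karczmarz; Faster approximation algorithms for restricted shortest paths in directed graphs; *SODA 2025*; pp. 5263–5277.

[4] A. Bernstein; Near linear time $(1+\epsilon)$-approximation for restricted shortest paths in undirected graphs; *SODA 2012*; pp. 189–201.

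[5] K. Bringmann, A. Dürr and K. Węgrzycki; Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling; arXiv:2603.12999, 2026.

[6] A. Goel, K.G. Ramakrishnan, D. Kataria and D. Logothetis; Efficient computation of delay-sensitive routes from one source to all destinations; *IEEE Infocom 2001*; pp. 854–858.

[7] R. Hassin; Approximation schemes for the restricted shortest path problem; *Mathematics of Operations Research*; Vol. 17 (1992), pp. 36–42.

[8] D.H. Lorenz and D. Raz; A simple efficient approximation scheme for the restricted shortest path problem; *Operations Research Letters*; Vol. 28 (2001), pp. 213–219.

[9] C. Peikert; An efficient and parallel Gaussian sampler for lattices; *CRYPTO 2010*; pp. 80–97.

[10] I.J. Schoenberg; Contributions to the problem of approximation of equidistant data by analytic functions; *Quarterly of Applied Mathematics*; Vol. 4 (1946), pp. 45–99.

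[11] G. Tsaggouris and C. Zaroliagis; Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications; *Theory of Computing Systems*; Vol. 45 (2009), pp. 162–186.

[12] Z. Wang and J. Crowcroft; Quality-of-service routing for supporting multimedia applications; *IEEE Journal on Selected Areas in Communications*; Vol. 14 (1996), pp. 1228–1234.

[13] A. Warburton; Approximation of Pareto optima in multiple-objective, shortest-path problems; *Operations Research*; Vol. 35 (1987), pp. 70–79.

[14] G. Xue, A. Sen, W. Zhang, J. Tang and K. Thulasiraman; Finding a path subject to many additive QoS constraints; *IEEE/ACM Transactions on Networking*; Vol. 15 (2007), pp. 201–211.

[15] G. Xue, W. Zhang, J. Tang and K. Thulasiraman; Polynomial time approximation algorithms for multi-constrained QoS routing; *IEEE/ACM Transactions on Networking*; Vol. 16 (2008), pp. 656–669.
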